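# The Minimax Regret of Parameter-Free Online Learning for Integrated Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online learning of an autoregressive integrated moving average (ARIMA) model is usually reduced to competing with an autoregressive model of the differenced series. We determine the cost of this competition under squared error. For $n$-dimensional differences in the unit ball, lag $m$, and coefficients of norm at most $B\ge1$, the minimax regret over $T$ rounds is

$$T\Big(1-\big(T^{nm}B^{2\nu}\big)^{-1/T}\Big)+O_{n,m}\big(\ln\ln(3BT)\big),\qquad \nu=\max\{(n-1)m-1,\,0\}.$$

The only exception is $n=2$ with $m\ge2$, where our lower bound is weaker by $O(m\ln T)$. One algorithm attains the upper bound without knowing $B$, $T$, or the scale of the data. Earlier logarithmic bounds have $nm$ in place of $\nu$.

**Keywords:** ARIMA model; time series analysis; parameter-free online learning; minimax regret

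## 1. Introduction

An ARIMA model with an invertible moving average part is close to an autoregressive (AR) model of the differenced series. Online methods therefore learn the AR coefficients $\gamma$ and bound the regret against them [1–3]. The size of these coefficients is rarely known. It can be very large when the channels have different scales or the lagged values are nearly collinear. A method without hyperparameters has to compete with all $\gamma$ at once, so the dependence of its regret on $\gamma$ is central.

Shao, Radke, Sivrikaya, and Albayrak [1, Theorem 2] gave such a method for squared error. If $G$ is the largest norm of a differenced observation, their bound is of order $(1+\|\gamma\|_F^4)mG^2\sqrt T$, plus a term that depends on an initial guess of $G$. The Vovk–Azoury–Warmuth (VAW) forecaster [4,5] and its scale-free version [6] improve this to $G^2nm\ln(T\|\gamma\|_F^2)$ at leading order. To our knowledge, this is the best earlier bound in fixed dimension. It treats the $nm$ lagged values as unrelated features.

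Our main contribution is the optimal bound, with exact constants for both the horizon and the coefficients. Theorem 2 gives a parameter-free algorithm with regret

$$G^2\big(nm\ln T+\nu\ln(1+\|\gamma\|_F^2)\big)+\text{lower-order terms},\qquad \nu=\max\{(n-1)m-1,0\}.$$

It also describes how the regret levels off at $TG^2$ for exponentially large coefficients. Theorem 3 matches this whole curve up to a doubly logarithmic term, except when $n=2$ and $m\ge2$, where a gap of $O(m\ln T)$ remains. The same algorithm has a second, data-dependent bound that does not involve $\gamma$. Table 1 compares the leading terms.

The algorithm adds a lag only after the shorter model has made a noticeable error. Each added lag then carries one direction in which the data are known to be large, and such a direction costs nothing in terms of $\|\gamma\|_F$. This saves $m$ directions. One more is saved because a large $\gamma$ can fit well only if the data are small in some direction. For the lower bound, we build a single time series on which the player pays in all $\nu$ remaining directions.

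**Table 1.** Leading terms of the regret for $G=1$, fixed $n,m$, and $\|\gamma\|_F\le B$, where $1\le B\le e^{o(T)}$.

| Result | Reference | Regret |
|---|---|---|
| AdaFTRL-Poly | [1] | $O(B^4m\sqrt T)$ |
| VAW, tuned or aggregated | [4–6] | $nm\ln T+2nm\ln B$ |
| Lower bound for $n=1$ | [7] | $m\ln T$ |
| Upper bound | Theorem 2 | $nm\ln T+2\nu\ln B$ |
| Lower bound for $n\ne2$ or $m=1$ | Theorem 3 | $nm\ln T+2\nu\ln B$ |

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the algorithms and the bounds, and Section 5 lists the remaining questions. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2. Related Work

Regret minimization for ARMA models was introduced in [2] and extended to ARIMA models in [3]. Both works need a bounded decision set. This requirement was removed in [1], whose two-level organization of slave and master algorithms we keep. For scalar sequences, Singer and Feder [8] mixed regularized least-squares predictors of different orders, and the term $m\ln T$ was shown to be necessary in [7]. Least-squares forecasters have recently been combined with polynomial preconditioning [9] and with predictive hints [10] to predict linear dynamical systems.

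For regression with arbitrary features, Gaillard et al. [11] asked whether the regret can be bounded independently of both the comparator and the features. Chen et al. [12] showed that such a bound is logarithmic for one feature and linear for two or more. That result does not give the growth of the regret at finite radius. Its lower bound also allows a free choice of each feature vector, whereas consecutive AR feature vectors share all but one block.

Several of our tools come from these works. The one-round inequality (5) belongs to the VAW analysis [4,5]. The factorization in Lemma 1(ii) is the classical one behind lattice filters, which are used in [8]. The observation that a competitive comparator is controlled by the smallest eigenvalue of the Gram matrix appears in [11]. Our master is the clipped aggregation scheme of [6], which builds on [13,14]. Playing random signs against adaptively chosen features follows [12], and deriving a $\ln T$ lower bound from an accurate estimator goes back to [15]. What we add is the rule for activating lags, its determinant analysis, and the autoregressive construction that matches it.

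## 3. Preliminary and Learning Model

Let $X_t\in\mathbb R^n$, and let $\|\cdot\|$ be the Euclidean norm. We write $\Pi_c$ for the projection onto the centered ball of radius $c$, and $\ln_+x=\max\{\ln x,0\}$. Fix an order of differencing $d$ and set $Z_t=\nabla^dX_t$. The values before round 1 that are needed to form the differences are given.

Since $X_t-Z_t=\sum_{i<d}\nabla^iX_{t-1}$ is known before round $t$, predicting $X_t$ is equivalent to predicting $Z_t$. The player outputs $\hat Z_t$ and then sees $Z_t$. The sequence is arbitrary, and $G=\max_{t\le T}\|Z_t\|$ is unknown. We exclude the trivial case $G=0$.

Let $x_{k,t}\in\mathbb R^{nk}$ stack $Z_{t-1},\dots,Z_{t-k}$. For $1\le m<T$ and $\gamma\in\mathbb R^{n\times nm}$, define

$$L_T=\sum_{t=1}^T\|Z_t-\hat Z_t\|^2,\qquad L_T(\gamma)=\sum_{t=m+1}^T\|Z_t-\gamma x_{m,t}\|^2,\qquad R_T(\gamma)=L_T-L_T(\gamma).$$

This loss is twice the one in [1]. The comparator is not charged in the first $m$ rounds, so our upper bounds hold for every choice of its initial values. Our lower bounds do not charge the player in those rounds either. The minimax regret is

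$$V_T(B)=\inf_{\text{player}}\ \sup_{\|Z_1\|,\dots,\|Z_T\|\le1}\ \sup_{\|\gamma\|_F\le B}R_T(\gamma).$$

Throughout, $\nu=\max\{(n-1)m-1,0\}$ and $\psi_T(a)=T(1-e^{-a/T})$. The function $\psi_T(a)$ is nondecreasing in $a$ and in $T$. For $a,a'\ge0$, it satisfies

$$a-\frac{a^2}{2T}\le\psi_T(a)\le\min\{a,T\},\qquad \psi_T(a+a')\le\psi_T(a)+a'. \tag{1}$$

The regression with $k$ lags and $r$ rows has two natural Gram matrices,

$$\Phi_k(r)=\sum_{s=k+1}^{k+r}x_{k,s}x_{k,s}^\top,\qquad S_k(r)=\Big(\sum_{s=k+1}^{k+r}\langle Z_{s-i},Z_{s-j}\rangle\Big)_{i,j=1}^k.$$

Given a weight $\lambda\in(0,1/n]$ and a threshold $\theta>0$, we regularize in one of two ways:

$$A_k(r)=\Phi_k(r)+\lambda\theta I_{nk}\quad\text{(type I)},\qquad A_k(r)=\Phi_k(r)+\lambda S_k(r)\otimes I_n\quad\text{(type II)}.$$

In both cases, $A_k(r)$ is the lower right block of $A_{k+1}(r)$. Its generalized Schur complement is

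$$E_k(r)=\min_{\gamma\in\mathbb R^{n\times nk}}\,[I_n,-\gamma]\,A_{k+1}(r)\,[I_n,-\gamma]^\top, \tag{2}$$

where the minimum is in the positive semidefinite order. This matrix depends only on $Z_1,\dots,Z_{k+r}$. Put

$$e_k(r)=\operatorname{tr}E_k(r),\qquad \Delta_k(r)=3\big(\lambda^{1-n}\det E_k(r)\big)^{1/n}.$$

The next lemma converts a large residual into a large determinant.

**Lemma 1.** *For both types of regularization:*

*(i) $e_k(r)$ and $\Delta_k(r)$ are nondecreasing in $r$ and in $\theta$.*

*(ii) $\det A_k(r)=\prod_{j<k}\det E_j(r)$.*

*(iii) If $e_k(r)\ge\theta$, then $\Delta_k(r)\ge\theta$.*

Finally, let $\kappa$ be the smallest number in $[n,\infty)$ such that

$$S_m(T-m)\otimes I_n\preceq\kappa\,\Phi_m(T-m),$$

with $\kappa=\infty$ if there is none. It is at most $n$ times the condition number of $\Phi_m(T-m)$. It can be far smaller, because ill-conditioning across lags that is common to all channels appears on both sides. For example, $\kappa=1$ for every scalar series.

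## 4. Algorithms and Analysis

### 4.1. Online Learning with a Growing Lag

Algorithm 1 keeps a regression with $k$ lags and $r$ rows. In each round it adds either a row or a lag. When an observation exceeds the current scale, it returns to $k=0$ and keeps all the data.

**Algorithm 1** ARIMA-GrowLag.

> **Input:** $m$, $\lambda$, and the type of regularization. Initialize $\theta=0$ and $k=0$.
>
> For $t=1,2,\dots$, set $r=t-1-k$ and proceed as follows.
>
> 1. If $\theta=0$, play $\hat Z_t=0$.
> 2. Else, if $k<m$ and $e_k(r)\ge\theta$ (a *lag round*), play $\hat Z_t=0$ and increase $k$ by one.
> 3. Else (a *row round*), let $\hat\gamma$ attain (2), define $h_t$ by $1-h_t=(1+x_{k,t}^\top A_k(r)^{-1}x_{k,t})^{-1}$, and play $\hat Z_t=\Pi_{\sqrt\theta}\big((1-h_t)\hat\gamma x_{k,t}\big)$. For $k=0$, this means $h_t=0$ and $\hat Z_t=0$.
> 4. Observe $Z_t$. If $\|Z_t\|^2>\theta$ (a *reset*), set $\theta=2\|Z_t\|^2$ and $k=0$.

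A star denotes evaluation at $r=T-m$ and $\theta=2G^2$.

**Lemma 2.** *Algorithm 1 is well defined and satisfies*

$$L_T\le e_m^*+G^2\big(\psi_T(\Lambda)+25m+8\big),\qquad \Lambda=nm+n\sum_{j<m}\ln_+\frac{\Delta_j^*}{G^2}.$$

Bounding $e_m^*$ and $\Lambda$ gives the following guarantees. Comparators with $L_T(\gamma)>TG^2$ can be ignored, since $\gamma=0$ has smaller loss.

**Theorem 1.** *Let $L_T(\gamma)\le TG^2$, and run Algorithm 1 with $\lambda=2^{-i}/n$.*

*(a) For type I and $i=\lceil\log_2(1+\|\gamma\|_F^2)\rceil$,*

$$R_T(\gamma)\le G^2\Big[\psi_T\big(nm\ln(180T)+\nu\ln(1+\|\gamma\|_F^2)\big)+25m+10\Big].$$

*(b) For type II, $\kappa<\infty$, and $i=\lceil\log_2(T\kappa)\rceil$,*

$$R_T(\gamma)\le G^2\big[nm\ln(33T)+(n-1)m\ln(T\kappa)+25m+18\big].$$

### 4.2. Online Model Selection Using a Master Algorithm

The index $i$ in Theorem 1 is known only in hindsight. We select it with Algorithm 2, which can also select the lag and the order of differencing.

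**Algorithm 2** ARIMA-Clipped-Hedge.

> **Input:** slaves $\mathcal A_j$, a probability vector $(\pi_j)$, and an order $D$.
>
> For $t=1,2,\dots$:
>
> 1. Set $Y_t=\sum_{i<D}\nabla^iX_{t-1}$ and $c_t=\max_{1\le s<t}\|\nabla^DX_s\|$, with $c_1=0$.
> 2. Get the prediction $\tilde X_t^j$ of each slave and set $f_{j,t}=\Pi_{c_t}(\tilde X_t^j-Y_t)$.
> 3. Set $w_{j,t}\propto\pi_j\exp\big(-\sum_{s<t}z_{j,s}/(8c_t^2)\big)$, or $w_t=\pi$ if $c_t=0$.
> 4. Play $\tilde X_t=Y_t+\sum_jw_{j,t}f_{j,t}$.
> 5. Observe $X_t$ and set $z_{j,t}=\|\Pi_{c_t}(\nabla^DX_t)-f_{j,t}\|^2$.

Write $G_D=\max_{1\le t\le T}\|\nabla^DX_t\|$. The following guarantee is essentially that of [6].

**Lemma 3.** *For every $j$, the cumulative loss of Algorithm 2 exceeds that of $\mathcal A_j$ by at most $G_D^2\big(8\ln(1/\pi_j)+2\big)$.*

Combining the two levels gives our improvement of [1, Theorem 2]. From now on, $C$ denotes an absolute constant.

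**Theorem 2.** *Run Algorithm 2 with $D=d$ over Algorithm 1 of both types, with $\lambda=2^{-i}/n$ and prior weights $1/(2(i+1)(i+2))$ for $i\ge0$. For every sequence, every $T>m$, and every $\gamma$,*

$$R_T(\gamma)\le G^2\Big[\psi_T\big(nm\ln T+\nu\ln(1+\|\gamma\|_F^2)\big)+C\big(nm+\ln\ln(3+\|\gamma\|_F)\big)\Big]. \tag{3}$$

*If $\kappa<\infty$, the same algorithm satisfies*

$$\sup_\gamma R_T(\gamma)\le G^2\Big[nm\ln T+(n-1)m\ln(T\kappa)+C\big(nm+\ln\ln(3T\kappa)\big)\Big]. \tag{4}$$

Unlike the bound in [1], neither (3) nor (4) involves a guess of the scale. When $n$ is large compared with $\sqrt T$, the bound in [1] can be the smaller one. It is retained, up to an additive $O(G^2)$, by giving that algorithm half of the prior weight.

One slave can be run with $O(n^3m^3)$ arithmetic operations per round. An implementation keeps only the indices $i\le I$. Then (3) holds whenever $1+\|\gamma\|_F^2\le2^I$, and (4) holds whenever $T\kappa\le2^I$.

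To compete with ARIMA models of unknown orders, we use the slaves of Theorem 2 for all $m\ge1$ and $0\le d\le D$. Their prior weights are multiplied by $1/((D+1)m(m+1))$.

**Corollary 1.** *Let $d\le D$ and $\delta\in(0,1]$. Suppose that, for $1\le t\le T$,*

$$\nabla^dX_t=\sum_{i=1}^p\alpha_i\nabla^dX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t,\qquad \sum_{i=1}^q\|\beta_i\|_{\rm op}\le1-\delta.$$

*Put $m=p+q\lceil\delta^{-1}\ln T\rceil$ and $J=(n+\|\alpha\|_F^2)/\delta^2$. If $1\le m<T$, then*

$$\sum_{t=1}^T\big(\|X_t-\tilde X_t\|^2-\|\epsilon_t\|^2\big)\le G_d^2\big(nm\ln T+\nu\ln J+Cnm\big)+CG_D^2\ln\big((D+2)m\ln(3J)\big).$$

The corollary needs neither the bound on the error terms nor the Lipschitz condition in Assumptions 1 and 3 of [1].

### 4.3. Matching Lower Bounds

**Theorem 3.** *Let $T>m$, $B\ge1$, and $\Psi=\psi_T(nm\ln T+2\nu\ln B)$.*

*(a) For all $n$ and $m$, we have $V_T(B)\ge\Psi-Cnm\ln T$.*

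*(b) If $n\ne2$ or $m=1$, then*

$$|V_T(B)-\Psi|\le C_{n,m}\ln\ln(3BT),$$

*where $C_{n,m}$ depends only on $n$ and $m$.*

*The lower bounds also hold for the expected regret of randomized players.*

Two regimes illustrate the result for fixed $n$ and $m$. For a polynomial radius $B=T^s$, part (b) gives

$$V_T(B)=(nm+2\nu s)\ln T+O(\ln\ln T).$$

For an exponential radius $B=e^{sT}$, part (a) and (3) give, in every dimension,

$$V_T(B)=(1-e^{-2\nu s})T+O(\ln T).$$

## 5. Conclusions

We determined the minimax regret against integrated AR models as a function of the horizon and the coefficient norm, and we attained it without knowing either. The horizon is paid for in $nm$ directions and the coefficient norm in exactly $\nu$.

Three questions remain open. First, for $n=2$ and $m\ge2$, we have not determined the $\ln T$ term when $B$ is large. Our construction needs a third channel at that point, and the formula may be different without it. Second, our slaves cost more per round than the $O(n^2m)$ method of [1]. Third, we do not claim that Corollary 1 is optimal for models with a moving average part, since it passes through a long autoregression.

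## Appendix A

This appendix proves the upper bounds.

**Proof of Lemma 1.** The matrix $A_{k+1}(r)$ is nondecreasing in $r$ and $\theta$, so (i) follows from (2). Schur's formula gives $\det A_{k+1}(r)=\det A_k(r)\det E_k(r)$, with both sides zero if $A_k(r)$ is singular. This proves (ii).

For (iii), we first show that $E_k(r)\succeq(\lambda\theta/2)I_n$. For type I, this is immediate from (2). For type II, let $s$ be the minimum of $c^\top S_{k+1}(r)c$ over vectors $c$ with first entry 1. Since $A_{k+1}(r)\succeq\lambda S_{k+1}(r)\otimes I_n$, we have $E_k(r)\succeq\lambda sI_n$. Taking $[I_n,-\gamma]=c^\top\otimes I_n$ in (2) for the minimizing $c$ gives

$$\theta\le e_k(r)\le(1+n\lambda)s\le2s,$$

which proves the claim. The largest eigenvalue of $E_k(r)$ is at least $\theta/n$. As $n2^{n-1}\le3^n$, we obtain

$$\det E_k(r)\ge\frac\theta n\Big(\frac{\lambda\theta}2\Big)^{n-1}\ge\lambda^{n-1}\Big(\frac\theta3\Big)^n.\qquad\square$$

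**Proof of Lemma 2.** Along the run, $\theta$ and $r$ never decrease, $\theta\le2G^2$, and $r$ increases after every row round. The lag passes from $j$ to $j+1$ only when $e_j(r)\ge\theta$, and it returns to zero whenever $\theta$ changes. By Lemma 1, at the start of every round with $\theta>0$ we have $\Delta_j(r)\ge\theta$ for all $j<k$. Hence $A_k(r)$ is invertible.

*One row round.* Consider a row round without a reset, and write $x=x_{k,t}$. We have $A_{k+1}(r+1)\succeq A_{k+1}(r)+x_{k+1,t+1}x_{k+1,t+1}^\top$, where $x_{k+1,t+1}$ stacks $Z_t$ and $x$. Therefore,

$$e_k(r+1)-e_k(r)\ge\min_\gamma\Big\{\operatorname{tr}\big[(\gamma-\hat\gamma)A_k(r)(\gamma-\hat\gamma)^\top\big]+\|Z_t-\gamma x\|^2\Big\}=(1-h_t)\|Z_t-\hat\gamma x\|^2.$$

Since $\|Z_t\|^2\le\theta$, the projection does not increase the loss. By convexity,

$$\|Z_t-\hat Z_t\|^2\le\|(1-h_t)(Z_t-\hat\gamma x)+h_tZ_t\|^2\le e_k(r+1)-e_k(r)+h_t\|Z_t\|^2. \tag{5}$$

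*Summing the rounds.* The positive values of $\theta$ at least double, so their sum is at most $4G^2$. A round with a reset costs at most $4\|Z_t\|^2$, which is twice the new threshold. These rounds cost at most $8G^2$ in total, and we exclude them from now on. The remaining rounds with $\theta=0$ cost nothing.

Fix $\theta>0$ and $k<m$. The rounds with these values are consecutive row rounds followed by at most one lag round. The lag round costs at most $\theta$, and the last row round costs at most $4\theta$. We apply (5) to the other row rounds. Their increments of $e_k$ sum to less than $\theta$, because $e_k(r)<\theta$ at the start of the last row round. Summing $6\theta$ over all $k<m$ and all thresholds gives at most $24mG^2$.

We also apply (5) to the row rounds with $k=m$. By Lemma 1(i), their intervals $[e_m(r),e_m(r+1)]$ have disjoint interiors and lie in $[0,e_m^*]$. Hence their increments sum to at most $e_m^*$.

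At most $m$ row rounds have $r+1>T-m$, and each of them has $h_t\|Z_t\|^2\le G^2$. Let $\mathcal T$ be the set of the other row rounds. We have shown that

$$L_T\le e_m^*+(25m+8)G^2+\sum_{t\in\mathcal T}h_t\|Z_t\|^2. \tag{6}$$

*The last sum.* For $t\in\mathcal T$, put $a_t=-\ln(1-h_t)$. The matrix determinant lemma and Lemma 1(ii) give

$$a_t\le\ln\frac{\det A_k(r+1)}{\det A_k(r)}=n\sum_{j<k}\ln\frac{\Delta_j(r+1)}{\Delta_j(r)}.$$

For $j<k$, we have $\|Z_t\|^2\le\min\{G^2,\theta\}\le\min\{G^2,\Delta_j(r)\}$. Thus,

$$\|Z_t\|^2a_t\le n\sum_{j<k}\int_{\Delta_j(r)}^{\Delta_j(r+1)}\min\{1,G^2/u\}\,du.$$

For each $j$, the intervals from different rounds have disjoint interiors and lie in $[0,\Delta_j^*]$. The integral over that whole interval is at most $G^2(1+\ln_+(\Delta_j^*/G^2))$. With $\omega_t=\|Z_t\|^2/G^2\le1$, it follows that $\sum_{t\in\mathcal T}\omega_ta_t\le\Lambda$. Using the concavity of $1-e^{-a}$ twice, we get

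$$\sum_{t\in\mathcal T}\omega_th_t=\sum_{t\in\mathcal T}\omega_t(1-e^{-a_t})\le\sum_{t\in\mathcal T}(1-e^{-\omega_ta_t})\le\psi_T(\Lambda).$$

Substituting this into (6) completes the proof. $\square$

**Proof of Theorem 1.** Write $\Phi=\Phi_m(T-m)$. The assumption on $\gamma$ and the triangle inequality give

$$\operatorname{tr}(\gamma\Phi\gamma^\top)=\sum_{t>m}\|\gamma x_{m,t}\|^2\le4TG^2. \tag{7}$$

Choosing the zero matrix in (2) gives $e_j^*\le2TG^2$ for both types, since $T\ge2$ and $n\lambda\le1$. Hence $\det E_j^*\le(2TG^2/n)^n$, and

$$n\ln_+(\Delta_j^*/G^2)\le n\ln(6T)+(n-1)\,i\ln2. \tag{8}$$

*(a)* By (2),

$$e_m^*\le L_T(\gamma)+2\lambda G^2(n+\|\gamma\|_F^2)\le L_T(\gamma)+2G^2.$$

We claim that

$$\Lambda\le nm\ln(90T)+\nu\,i\ln2. \tag{9}$$

For $n=1$, this follows from (8). Let $n\ge2$. If $\Delta_j^*\le G^2$ for some $j<m$, then at most $m-1$ terms of the sum in $\Lambda$ are nonzero. In that case (9) follows from (8) and $(m-1)(n-1)\le\nu$.

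Otherwise, Lemma 1(ii) gives

$$\Lambda=nm(1+\ln3)+\ln\det(A_m^*/G^2)+(n-1)m\ln(n2^i).$$

The smallest eigenvalue $\mu$ of $\Phi$ satisfies $\mu\le TG^2$ and, by (7), $\mu\|\gamma\|_F^2\le4TG^2$. Since $2^i\le2(1+\|\gamma\|_F^2)$, we get $\mu\le10TG^22^{-i}$. The smallest eigenvalue of $A_m^*$ is therefore at most $11TG^22^{-i}$.

The trace of $A_m^*$ is at most $2mTG^2$, so the product of its other eigenvalues is at most $(4TG^2/n)^{nm-1}$. As $(n-1)m\le nm-1$, the terms in $\ln n$ have a nonpositive sum. This gives $\Lambda\le nm\ln(33eT)+\nu i\ln2$ and proves (9).

Part (a) follows from Lemma 2, inequality (9), and $i\ln2\le\ln2+\ln(1+\|\gamma\|_F^2)$.

*(b)* Split $[I_n,-\gamma]=[I_n,0]+[0,-\gamma]$ in the regularization term. By (7) and the definition of $\kappa$,

$$e_m^*\le L_T(\gamma)+\lambda\big(2nTG^2+8\kappa TG^2\big)\le L_T(\gamma)+10G^2.$$

By (8), $\Lambda\le nm\ln(6eT)+(n-1)m\ln(2T\kappa)$. Lemma 2 and $\psi_T(\Lambda)\le\Lambda$ give the result. $\square$

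**Proof of Lemma 3.** Put $\bar Z_t=\Pi_{c_t}(\nabla^DX_t)$ and $f_t=\sum_jw_{j,t}f_{j,t}$. The function

$$F_t(\tau)=-\tau\ln\sum_j\pi_je^{-\sum_{s\le t}z_{j,s}/\tau}=\min_w\Big\{\sum_jw_j\sum_{s\le t}z_{j,s}+\tau\,\mathrm{KL}(w\|\pi)\Big\}$$

is nondecreasing in $\tau$. If $c_t>0$, the map $f\mapsto\exp(-\|\bar Z_t-f\|^2/(8c_t^2))$ is concave on the ball of radius $c_t$. Hence

$$\|\bar Z_t-f_t\|^2\le F_t(8c_t^2)-F_{t-1}(8c_t^2).$$

If $c_t=0$, all clipped losses vanish. Summing over $t$ gives

$$\sum_t\|\bar Z_t-f_t\|^2\le\sum_tz_{j,t}+8G_D^2\ln(1/\pi_j).$$

Projections are nonexpansive, so $z_{j,t}\le\|X_t-\tilde X_t^j\|^2$. Moreover, $\|\nabla^DX_t-\bar Z_t\|=c_{t+1}-c_t$ and $\|\bar Z_t-f_t\|\le2c_t$. The true loss therefore exceeds the clipped loss by at most

$$(c_{t+1}-c_t)(c_{t+1}+3c_t)\le2(c_{t+1}^2-c_t^2).$$

These terms sum to $2G_D^2$. $\square$

**Proof of Theorem 2.** If $L_T(\gamma)>TG^2$, replace $\gamma$ by zero. This increases the regret and does not increase either bound. Now apply Lemma 3 to the slave in Theorem 1(a) or 1(b), and use (1). The cost of aggregation is $O(G^2\ln(i+2))$. $\square$

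**Proof of Corollary 1.** Let $\ell=\lceil\delta^{-1}\ln T\rceil$, and let $z$ be the backward shift. Write $\alpha(z)=\sum_i\alpha_iz^i$ and $\beta(z)=\sum_i\beta_iz^i$. Define $\gamma$ by

$$I_n-\sum_{i=1}^m\gamma_iz^i=\Big(\sum_{j<\ell}(-\beta(z))^j\Big)\big(I_n-\alpha(z)\big).$$

The operator norms of the coefficients of the first factor sum to at most $1/\delta$. Young's inequality thus gives $n+\|\gamma\|_F^2\le J$. For $t>m$, the model equation gives

$$Z_t-\gamma x_{m,t}=\epsilon_t-(-\beta(z))^\ell\epsilon_t,$$

and only error terms with positive indices occur. Put $\mathcal E=\sum_{t=1}^T\|\epsilon_t\|^2$. Since $(1-\delta)^\ell\le1/T$, we have $L_T(\gamma)\le(1+1/T)^2\mathcal E$.

If $\mathcal E\le TG_d^2$, then $L_T(\gamma)\le\mathcal E+3G_d^2$. Otherwise, $L_T(0)\le\mathcal E$. Apply Theorem 1(a) to whichever of $\gamma$ and zero has the smaller loss, and then apply Lemma 3. $\square$

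## Appendix B

This appendix proves Theorem 3. Let $N=n-1$. For an integer $U>m$, set

$$\sigma=(nU)^{-1/2},\qquad a=(1-1/U)^{1/2},\qquad Q=64\nu U^4/\sigma.$$

All our sequences have the form $Z_t=(ay_t,u_t)$, with $y_t\in\{-1,1\}$, $u_t\in\mathbb R^N$, and $\|u_t\|^2\le1/U$. Hence $\|Z_t\|\le1$. Let $v_t\in\mathbb R^{Nm}$ stack $u_{t-m},\dots,u_{t-1}$ in this order. If $\nu\ge1$, then $Nm=\nu+1$, and we index the entries of $v_t$ by $0,\dots,\nu$.

The next lemma constructs small, geometrically growing channels that partly explain any sign sequence in hindsight.

**Lemma A1.** *Let $\nu\ge1$ and $B>Q$. There is a rule that computes $u_t\in[-\sigma,\sigma]^N$ from $y_1,\dots,y_t$ for $t\le U$, and a vector $b$ from $y_1,\dots,y_U$, such that for all signs:*

*(i) $\|b\|\le B/2$ and $b^\top v_{U+1}=0$.*

*(ii) $b=M(b_*+\zeta)$, where $b_*=(-c,0,\dots,0,1)^\top$, $1\le c\le B^{m/U}$, $M\ge U$, and $\|\zeta\|\le1/U$.*

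*(iii) $\sum_{t=m+1}^U(y_t-b^\top v_t)^2\le U-m-g$, where*

$$g=\max\big\{0,\ \psi_U(2\nu\ln B)-2\nu\ln Q-2m-6\big\}.$$

**Proof.** Put

$$\rho=(B/Q)^{1/(U+m)},\qquad c=\rho^{\nu/N}\le\rho^m,\qquad K=8\nu U^4,\qquad \eta=1-\rho^{-2\nu}.$$

*Construction.* We define scalars $w_0,\dots,w_{NU-1}$ and their windows $\bar v_s=(w_{Ns},\dots,w_{Ns+\nu})^\top$ for $0\le s\le U-m$. Let $b_s$ minimize

$$F_s(b)=\frac1U\|b-Kb_*\|^2+\sum_{s'<s}(y_{m+1+s'}-b^\top\bar v_{s'})^2.$$

Start with $w_0=1$ and $w_1=\dots=w_{\nu-1}=0$. For $i=0,1,\dots$, define $w_{i+\nu}$ as follows.

- If $N\nmid i$, set $w_{i+\nu}=cw_i$.
- If $i=Ns$, choose $w_{i+\nu}$ so that $b_s^\top\bar v_s=0$.

Since $b_s^\top\bar v_s=0$, the least-squares update gives

$$\min F_{s+1}=\min F_s+1-h_s,\qquad h_s=\bar v_s^\top H_s^{-1}\bar v_s,\qquad H_s=\frac IU+\sum_{s'\le s}\bar v_{s'}\bar v_{s'}^\top. \tag{10}$$

Inductively, $\min F_s\le U$. Hence $b_s=K(b_*+\zeta)$ for some $\zeta$ with $\|\zeta\|\le\tau:=U/K$. In particular, the last entry of $b_s$ is nonzero, so the construction can continue.

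*Size of the entries.* Put $\bar w_i=\rho^{-i/N}w_i$. We show by induction that

$$\big|\bar w_i-\mathbf 1\{\nu\mid i\}\big|\le U^{-2}. \tag{11}$$

The error is zero for $i<\nu$. A step with $N\nmid i$ gives $\bar w_{i+\nu}=\bar w_i$. A step with $i=Ns$ gives

$$(1+\zeta_\nu)(w_{i+\nu}-cw_i)=-\zeta_\nu cw_i-\sum_{l<\nu}\zeta_lw_{i+l}.$$

The earlier values satisfy $|\bar w_j|\le2$, so

$$|\bar w_{i+\nu}-\bar w_i|\le\frac{2(\nu+1)\tau}{1-\tau}\le8\nu\tau=U^{-3}.$$

There are at most $U$ steps of this second kind, which proves (11).

*A lower bound on $h_s$.* Choose $l\in\{0,\dots,\nu-1\}$ with $\nu\mid Ns+l$. Because $\nu=Nm-1$ is coprime to $N$, we have $\nu\mid N(s-j)+l$ exactly when $\nu\mid j$. By Cauchy–Schwarz, $h_s\ge w_{Ns+l}^2/(H_s)_{ll}$. Divide the numerator and the denominator by $\rho^{2(Ns+l)/N}\ge1$ and apply (11). This gives

$$h_s\ge\frac{1-2U^{-2}}{U^{-1}+\sum_{j=0}^s\rho^{-2j}\big(\mathbf 1\{\nu\mid j\}+3U^{-2}\big)}\ge\frac{1-2U^{-2}}{\eta^{-1}+4U^{-1}}\ge\eta-\frac6U.$$

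Consequently,

$$\sum_{s<U-m}h_s\ge(U+m)\eta-2m-6=\psi_{U+m}\big(2\nu\ln(B/Q)\big)-2m-6.$$

By (1), the monotonicity of $\psi$, and $h_s\ge0$, this sum is at least $g$.

*Rescaling.* Let $\chi=\sigma/(2\rho^U)$, and set

$$u_t=\chi\,(w_{N(t-1)},\dots,w_{Nt-1})^\top,\qquad b=b_{U-m}/\chi.$$

Then $v_{m+1+s}=\chi\bar v_s$, and (11) bounds every entry of $u_t$ by $\sigma$. The vector $b_s$ depends on signs up to round $m+s$ and determines the last entry of $u_{m+s}$. So $u_t$ depends only on $y_1,\dots,y_t$.

Property (ii) holds with $M=K/\chi=Q\rho^U/4$. It gives $\|b\|\le2Mc\le Q\rho^{U+m}/2=B/2$, and $b^\top v_{U+1}=0$ holds by construction. Property (iii) follows from (10). $\square$

**Proof of Theorem 3(a).** The zero sequence shows that $V_T(B)\ge0$. We may therefore assume $\nu\ge1$ and $nm\le T$. Take $U=T$, so that $\ln Q=O(\ln T)$. If $B\le Q$, then $\Psi=O(nm\ln T)$ and there is nothing to prove.

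Otherwise, apply Lemma A1 to independent fair signs. The sign $y_t$ is independent of the past, so every player has expected loss at least $a^2(T-m)$ after round $m$. Let $\gamma$ predict $ab^\top v_t$ in the first coordinate and zero in the others. Then $\|\gamma\|_F\le B$ and

$$L_T(\gamma)\le a^2(T-m-g)+1.$$

The expected regret is at least $a^2g-1\ge g-2$. By (1), this is at least $\Psi-Cnm\ln T$. $\square$

**Proof of Theorem 3(b).** The upper bound follows from (3) and (1). For the lower bound, we use Lemma A1 during a short first phase. We then hide $nm$ further parameters, which are too small to affect that phase.

All constants below may depend on $n$ and $m$. Let $\ell=\ln(3BT)$ and $U=\lceil C_0\ell^2\rceil$, where $C_0$ is a large constant. We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in $B$, $T$, and the random choices. If $2U>T$, then $\ln T=O(\ln\ell)$ and part (a) suffices. Assume $2U\le T$. Since $\psi_T(x)\le x$, it is enough to prove that

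$$V_T(B)\ge nm\ln T+2\nu\ln B-O(\ln U). \tag{12}$$

We first treat the case $\nu\ge1$ and $B>Q$. The hypothesis on $(n,m)$ then gives $N\ge2$.

*The sequence.* For $t\le U$, apply Lemma A1 to fair signs, and let $b$ be the resulting vector. Note that $c=1+o(1)$. Draw $\Theta$ independently and uniformly from $[-U^{-2},U^{-2}]^{nm}$. For $t>m$, define

$$\varphi_t=\Big(y_{t-1},\dots,y_{t-m},\ \frac{(v_t)_0}\sigma,\dots,\frac{(v_t)_{\nu-1}}\sigma,\ \frac{b^\top v_t}\sigma\Big)^\top\in\mathbb R^{nm},\qquad p_t=b^\top v_t+\Theta^\top\varphi_t.$$

In each round $t>U$, draw $y_t\in\{-1,1\}$ with conditional mean $p_t$, and then draw independent fair signs $\xi_{t,1},\dots,\xi_{t,N}$. Set $u_{t,j}=\sigma\xi_{t,j}$ for $j<N$. Determine $u_{t,N}$ by $b^\top v_{t+1}=\sigma\xi_{t,N}$, that is,

$$(1+\zeta_\nu)u_{t,N}=c\,u_{t-m+1,1}+\frac{\sigma\xi_{t,N}}M-\sum_{l<\nu}\zeta_l(v_{t+1})_l. \tag{13}$$

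Because $N\ge2$, the first channel of $u$ is always bounded by $\sigma$. Induction in (13) gives

$$|u_{t,N}|\le\sqrt2\,\sigma,\qquad |u_{t,N}-u_{t-m+1,1}|\le o(1)\,\sigma.$$

It follows that $\|u_t\|^2\le n\sigma^2=1/U$. For $t>U$, we also have $\|\varphi_t\|_\infty\le\sqrt2$ and $|p_t|\le2\sigma<1$. The process is therefore well defined.

*The comparator.* For $t>U$, the mean of $Z_t$ given $\Theta$ and the past equals $\gamma x_{m,t}$, for a matrix $\gamma$ that depends only on $b$ and $\Theta$. Its first row represents $ap_t$ and has norm at most $(1+o(1))\|b\|+o(1)$. Its last row is read from (13) after dropping the centered terms of round $t$. That row acts only on lags of $u$ and has norm at most 2. The other rows vanish. Since $\|b\|\le B/2$ and $B>Q$, we have $\|\gamma\|_F\le B$ for large $C_0$.

*The first phase.* Consider the rounds $m<t\le U$. The loss of $\gamma$ on the $u$ coordinates is $O(U\sigma^2)=O(1)$. By Lemma A1(iii), the sequences $(y_t-b^\top v_t)$ and $(b^\top v_t)$ have Euclidean norm $O(\sqrt U)$ over these rounds. The sequence $(\Theta^\top\varphi_t)$ thus has norm $O(U^{-2}\sqrt U/\sigma)=O(1/U)$, and it changes the squared loss by $O(1)$.

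The comparator therefore loses at most $a^2(U-m-g)+O(1)$, while the player loses at least $a^2(U-m)$ in expectation. By (1) and $U\ge\ell^2$, the expected regret of this phase is at least

$$g-O(1)\ge2\nu\ln B-O(\ln U). \tag{14}$$

*The second phase.* Let $\mathcal F_t$ be generated by all signs up to round $t$. For $t>U$,

$$\mathbb E\big[\|Z_t-\hat Z_t\|^2-\|Z_t-\gamma x_{m,t}\|^2\big]=\mathbb E\|\hat Z_t-\gamma x_{m,t}\|^2\ge a^2\,\mathbb E\operatorname{Var}(p_t\mid\mathcal F_{t-1}).$$

The negative entropy of a sign with mean $p$ has second derivative $1/(1-p^2)$. So the divergence between two signs with means $p,p'\in[-2\sigma,2\sigma]$ is at most $(p-p')^2/(2(1-4\sigma^2))$. In terms of mutual information,

$$I(\Theta;y_t\mid\mathcal F_{t-1})\le\frac{\mathbb E\operatorname{Var}(p_t\mid\mathcal F_{t-1})}{2(1-4\sigma^2)}.$$

Every other sign is independent of $\Theta$ and of all earlier signs. By the chain rule, the expected regret of the second phase is at least

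$$2(1-5/U)\,I(\Theta;\mathcal F_T). \tag{15}$$

*Estimating $\Theta$.* For $t>U+2m$, the vector $\varphi_t$ is within $o(1)$ of a sign vector $\varphi_t^0$. The entries of $\varphi_t^0$ are the following $nm$ distinct variables:

$$y_{t-i}\ (1\le i\le m),\qquad \xi_{t-i,j}\ (1\le i\le m,\ j<N),\qquad \xi_{t-i,1}\ (m<i<2m),\qquad \xi_{t-1,N}.$$

The sums below run over these $T'=T-U-2m\ge T/4$ rounds. An off-diagonal entry of $\sum_t\varphi_t^0(\varphi_t^0)^\top$ is a sum of products of two distinct signs at fixed lags. In each product, the sign drawn later has conditional mean at most $2\sigma$ in absolute value, given $\Theta$ and all earlier signs. The entry is thus a martingale with variance at most $T'$, plus a term of absolute value at most $2\sigma T'$.

By Chebyshev's inequality, with probability $1-O(1/T)$ all off-diagonal entries are at most $T'/(4nm)$ in absolute value. The diagonal entries equal $T'$. Hence, for large $C_0$, with probability $1-O(1/T)$,

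$$H:=\sum_t\varphi_t\varphi_t^\top\succeq\frac{T'}2I.$$

When this inequality holds, set $\hat\Theta=H^{-1}\sum_t\varphi_t(y_t-b^\top v_t)$. Otherwise, set $\hat\Theta=0$. In the first case,

$$\hat\Theta-\Theta=H^{-1}\sum_t\varphi_t(y_t-p_t),$$

and the sum is a martingale with second moment $O(T)$. Therefore $\mathbb E\|\hat\Theta-\Theta\|^2=O(1/T)$.

The estimator is $\mathcal F_T$-measurable, and the Gaussian law maximizes differential entropy for a given second moment. Thus,

$$I(\Theta;\mathcal F_T)\ge nm\ln(2U^{-2})-\frac{nm}2\ln\frac{2\pi e\,\mathbb E\|\hat\Theta-\Theta\|^2}{nm}\ge\frac{nm}2\ln T-O(\ln U).$$

Since $\ln T\le U$, the quantity in (15) is at least $nm\ln T-O(\ln U)$. Adding (14) proves (12) in this case.

*The remaining case.* Suppose that $\nu=0$ or $B\le Q$, so that $2\nu\ln B=O(\ln U)$. Take $b=0$, and let every entry of every $u_t$ be $\sigma$ times an independent fair sign. Set $\varphi_t=(y_{t-1},\dots,y_{t-m},v_t^\top/\sigma)^\top$, and draw $\Theta$ as before. Let $y_t$ be fair for $t\le U$ and have conditional mean $p_t=\Theta^\top\varphi_t$ for $t>U$.

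The comparator predicts $ap_t$ in the first coordinate and zero in the others. Its norm is $o(1)\le B$, and the expected regret of the first phase is at least $-O(1)$. The analysis of the second phase applies with $\varphi_t^0=\varphi_t$ and gives $nm\ln T-O(\ln U)$. This proves (12).

In every case, the law of the sequence does not depend on the player. The lower bounds therefore hold for randomized players as well. $\square$
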